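\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Regularity Conditions}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}

\title{\textbf{Minimax Theory for Covariate-Dependent Copula Parameters with Unknown Margins: The Role of Dimension and Parity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter of a conditional copula usually has to be estimated without knowledge of the conditional margins. We determine the minimax exponent of this problem, in the uniform norm and under random design, for the Clayton, Frank and Joe families with any number $n$ of responses. Let the parameter be $\beta$-H\"older in an $s$-dimensional covariate, and let the margins be $\alpha$-H\"older in Kolmogorov distance, $0<\alpha\le1$. The minimax risk is $N^{-e_n+o(1)}$, where
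\[
e_n=\min\Big\{\frac{\beta}{2\beta+s},\ \frac{(n+m)\alpha\beta}{s\beta+m\alpha(2\beta+s)}\Big\},\qquad m=2\lfloor n/2\rfloor .
\]
Each additional response improves the exponent until it reaches the value for known margins, and the formula depends on the parity of $n$. Gaussian copulas never do better than $e_2$. The upper bound uses a function of close pairs whose bias has one small factor per margin. The lower bound trades a change in the parameter for a flow of random marginal transformations.
\end{abstract}

\section{Introduction}

A conditional copula model describes responses $X=(X_1,\dots,X_n)$, given a covariate $Y\in\R^s$, by
\begin{equation}\label{model}
\mathbb P(X\le x\mid Y=y)=C_{\theta(y)}\big(F_1(x_1\mid y),\dots,F_n(x_n\mid y)\big).
\end{equation}
The family $\{C_\theta\}$ is known, and the calibration function $\theta(\cdot)$ is the object of interest. The model treats dependence and margins as separate ingredients. It is natural to ask how far they can be separated in estimation.

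\citet{acar} estimated $\theta(\cdot)$ by local likelihood. For general $n$ and $s$, \citet{muia} gives the uniform rate $h^{p+1}+\{\log(1/h)/(Nh^s)\}^{1/2}$ for a fit of degree $p$ with bandwidth $h$. For smoothness $\beta=p+1$, balancing the two terms gives $(\log N/N)^{\beta/(2\beta+s)}$. Both analyses use the exact variables $F_k(X_k\mid Y)$, so we call this the oracle rate. Unknown margins are treated by \citet{abegaz} and, in related nonparametric problems, by \citet{vog}, \citet{ps} and \citet{df}. These papers analyze particular estimators when the margins vary smoothly with the covariate. They do not determine the best possible rate when the margins are rough.

More is known in regression. \citet{shen} found the minimax rate for a variance function with a rough mean under univariate random design. They used close pairs for the upper bound and moment matching for the lower bound. Their exponent is our $e_2$ with $s=1$, and $e_2$ also appears for heterogeneous treatment effects \citep{kennedy}. It reflects a bias that is quadratic in the nuisance error. Estimating functions with bias of higher order were developed by \citet{mackey}, \citet{bonhomme} and \citet{jin}, for models with finitely many nuisance values per unit. \citet{jin} prove that Gaussian treatment noise prevents such gains in the partially linear model.

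In \eqref{model} the nuisance at each $y$ consists of $n$ arbitrary distribution functions. One might therefore expect the quadratic bias, and the exponent $e_2$, to be unavoidable. We show that this is false once $n\ge3$. Our contributions are as follows.

First, for the Clayton, Frank and Joe families we construct an estimator that attains the exponent $e_n$ of the abstract. It needs no marginal densities, no tail conditions and no smoothness of the design density. It attains the oracle rate, including the logarithm, whenever
\[
\alpha>\alpha_n:=\frac{s\beta}{n(2\beta+s)} .
\]

Second, we prove that $e_n$ is optimal for every $\alpha\in(0,1]$, even under a uniform design. Below the threshold,
\[
e_n=\frac{2n\alpha\beta}{s\beta+n\alpha(2\beta+s)}\quad(n\text{ even}),\qquad
e_n=\frac{(2n-1)\alpha\beta}{s\beta+(n-1)\alpha(2\beta+s)}\quad(n\text{ odd}).
\]
The parity effect is analogous to the fact that the difference of two independent copies of a variable carries no information about its odd cumulants. For odd $n$, our least favorable margins oscillate on many scales at once.

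Third, the lower bound holds for every regular family that satisfies a higher-order form of the identity of \citet{plackett}. It shows that Gaussian families cannot exceed $e_2$ in any dimension.

Section~\ref{sec:setup} constructs the estimating function, and Section~\ref{sec:tuning} specifies the bandwidths and the estimator. Section~\ref{sec:main} proves the two bounds and combines them in Theorem~\ref{thm:main}. Section~\ref{sec:num} evaluates the exponents in an example, and Section~\ref{sec:disc} lists what remains open. The Appendix verifies the hypothesis of the lower bound.

\section{Model Setup and Pairwise Estimation}\label{sec:setup}

We observe $N$ independent copies of $(X,Y)$ from \eqref{model}, with $n\ge2$ and $Y\in[0,1]^s$. The parameter ranges over a compact interval $\Theta_0$ with nonempty interior. A dot denotes $\partial/\partial\theta$. We write $[n]=\{1,\dots,n\}$ and $\partial_S=\prod_{i\in S}\partial_i$.

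After a change of variable $v_i=v(u_i)$, with inverse $u(v_i)$, each of the three families has the form $C_\theta(u)=G_\theta(v)=\Gamma_\theta(D_\theta(v))$:
\begin{center}
\begin{tabular}{lllll}
\toprule
Family & $\Theta_0\subset$ & $v(u)$ & $D_\theta(v)$ & $\Gamma_\theta(D)$\\
\midrule
Clayton & $(0,\infty)$ & $-\log u$ & $\sum_ie^{\theta v_i}-n+1$ & $D^{-1/\theta}$\\
Frank & $(0,\infty)$ & $-u$ & $1-(1-e^{-\theta})^{1-n}\prod_i(1-e^{\theta v_i})$ & $-\theta^{-1}\log D$\\
Joe & $(1,\infty)$ & $\log(1-u)$ & $1-\prod_i(1-e^{\theta v_i})$ & $1-D^{1/\theta}$\\
\bottomrule
\end{tabular}
\end{center}
In each case $D_\theta$ is affine in every $e^{\theta v_i}$, and
\begin{equation}\label{gamma}
\Gamma_\theta^{(l)}(D)=c_l(\theta)\,\Gamma_\theta'(D)D^{1-l}\ \text{ with }c_l(\theta)\ne0\ \ (l\ge1),\qquad
\dot\Gamma_\theta(D)=-\theta^{-1}\Gamma'_\theta(D)\,D\log D .
\end{equation}

Fix working values $\vartheta,\wt\vartheta\in\Theta_0$ for the two members of a pair. We write $G,D,\Gamma$ for the functions at $\vartheta$, and a tilde marks the corresponding object at $\wt\vartheta$. Put
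\[
J=2n^2+n,\qquad \omega=D^{J-1}/\Gamma'(D),\qquad \mathcal V=\operatorname{span}\{e^{k\vartheta v}:0\le k\le J\}.
\]
By \eqref{gamma} and the chain rule,
\begin{equation}\label{finite}
\omega\,\partial^kG\ \text{ belongs to }\mathcal V\text{ as a function of each }v_i,\qquad 1\le|k|\le J .
\end{equation}

Let $I$ be a nondegenerate compact interval in $v((0,1))$. Let $E$ be the orthogonal projection onto $\mathcal V$ in $L^2(\chi_0\,dv)$, where $\chi_0\ge0$ is a fixed smooth bump supported in the interior of $I$. Let $E_S$ apply $E$ in each variable $v_i$, $i\in S$. Put $m=2\lfloor n/2\rfloor$ and $O=[n]\setminus[m]$, so that $O$ is empty or equals $\{n\}$. For bounded functions $H,\wt H$ on $I^n$ and $\emptyset\ne S\subset[m]$, define
\begin{align*}
H_\emptyset&=\omega(H-G),& H_S&=E_S(\omega\,\partial_SH),\\
\wt H_\emptyset&=\wt E_O\{\wt\omega(\wt H-\wt G)\},& \wt H_S&=\wt E_{S\cup O}(\wt\omega\,\partial_S\wt H).
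\end{align*}
The derivatives are moved onto the smooth kernels by integration by parts, so $H$ and $\wt H$ need not be differentiable. Let
\[
\mathcal Q=\prod_{i=1}^n\ \prod_{k,l=0}^{J}(\partial_i-k\vartheta-l\wt\vartheta),
\]
with formal adjoint $\mathcal Q^*$. For a smooth bump $\chi$ supported in the interior of $I^n$, to be chosen in Lemma~\ref{lem:pair}, set
\begin{equation}\label{Lambda}
\Lambda(H,\wt H)=\int(\mathcal Q^*\chi)\sum_{S\subset[m]}(-1)^{|S|}\,H_S\,\wt H_{[m]\setminus S}\ dv .
\end{equation}
Let $b=\partial_\theta\Lambda(G_\theta,\wt G)|_{\theta=\vartheta}$ and $\wt b=\partial_\theta\Lambda(G,G_\theta)|_{\theta=\wt\vartheta}$.

In each term of \eqref{Lambda}, every coordinate is projected in exactly one of the two factors. The arguments of $H$ and $\wt H$ are therefore $2n$ distinct integration variables, and
\[
\Lambda(H,\wt H)=\iint\mu(v,\wt v)H(v)\wt H(\wt v)\,dv\,d\wt v+\int\mu_1H+\int\mu_2\wt H
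\]
with smooth, compactly supported $\mu,\mu_1,\mu_2$. The estimating function is
\begin{equation}\label{phi}
\varphi_{\vartheta,\wt\vartheta}(t,\wt t)=\frac{\Lambda\big(\one\{t\le u(\cdot)\},\ \one\{\wt t\le u(\cdot)\}\big)}{b+\wt b},\qquad t,\wt t\in\R^n .
\end{equation}
It is smooth. Its derivatives of each order are bounded uniformly in $(\vartheta,\wt\vartheta)$ as long as $b+\wt b$ stays away from zero.

\section{Model Tuning}\label{sec:tuning}

\subsection{Bandwidth Selection}

For an integer $q\ge2$, let $e_q$ and $\alpha_q$ be defined as above with $q$ in place of $n$ and $m=2\lfloor q/2\rfloor$. Define $\lambda\in[0,1)$ by $e_q=(1-\lambda)\beta/(2\beta+s)$. Direct calculation shows that $\lambda>0$ exactly when $\alpha<\alpha_q$, and that
\begin{equation}\label{balance}
e_q\le\alpha(q+m\lambda)/s,\qquad\text{with equality if }\lambda>0 .
\end{equation}
For the estimator take $q=n$ and fix $\kappa\in(0,e_n)$. We use nested partitions of $[0,1]^s$ into dyadic cubes with sides $\delta\ll\Delta\ll h$, where
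\[
\delta^s\asymp N^{-1-\lambda},\qquad \Delta^s\asymp N^{\kappa-1},\qquad h\asymp(N^{\lambda-1}\log N)^{1/(2\beta+s)} .
\]
The constant in $\delta$ is taken sufficiently small. Since $\kappa<e_n<(1-\lambda)/2$, we have $\Delta^2=o(\delta)$.

\subsection{The Estimator}

Let $p=\lceil\beta\rceil-1$. Let $\Sigma$ be the class of functions $[0,1]^s\to\Theta_0$ whose derivatives of order $p$ are $(\beta-p)$-H\"older with constant $L$. Given a pilot $\check\theta\in\Sigma$, one update uses three fresh subsamples of size proportional to $N$. Put $K=\lceil3/\kappa\rceil$.
\begin{enumerate}
\item In each $\delta$-cube with at least two points of the first subsample, take the first two, $(X,Y)$ and $(\wt X,\wt Y)$.
\item Compute the marginal empirical distribution functions of the second subsample in the surrounding $\Delta$-cube. Let $V_0\in[0,1]^{2n}$ list their values at $X$ and $\wt X$.
\item Assign to the pair $K$ observations $X^{(1)},\dots,X^{(K)}$ of the third subsample from the same $\Delta$-cube. The assignment depends only on cube labels and uses no observation twice. Let $V_j$ list the indicators $\one\{X^{(j)}_k\le X_k\}$ and $\one\{X_k^{(j)}\le\wt X_k\}$. With $\varphi=\varphi_{\check\theta(Y),\check\theta(\wt Y)}$, put
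\begin{equation}\label{W}
W=\sum_{j=0}^K\frac1{j!}\,\varphi^{(j)}(V_0)[V_1-V_0,\dots,V_j-V_0].
\end{equation}
\item On each $h$-cube, regress the values $\check\theta(Y)+W$ on $Y$ by a least squares polynomial of degree $p$. Return a member of a fixed countable dense subset of $\Sigma$ whose uniform distance to this fit is within $1/N$ of the infimum.
\end{enumerate}
If a step cannot be carried out, the pilot is returned. Formula \eqref{W} is the sample-splitting Taylor correction, in the form used by \citet{kl}. The estimator $\hat\theta$ results from a fixed number of updates. Its starting value is given in the proof of Lemma~\ref{lem:upper}.

\section{Main Results}\label{sec:main}

Fix $0<\alpha\le1$, $\beta>0$, $L>0$ and $0<c_f\le1\le C_f$.

\begin{assumption}
The model $\mathcal P$ consists of the laws \eqref{model} with the following properties.
\begin{enumerate}
\item[(R1)] The covariate has a density on $[0,1]^s$ with values in $[c_f,C_f]$.
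\item[(R2)] The function $\theta(\cdot)$ belongs to $\Sigma$.
\item[(R3)] Each $F_k(\cdot\mid y)$ is continuous, and $\sup_x|F_k(x\mid y)-F_k(x\mid y')|\le L|y-y'|^\alpha$.
\end{enumerate}
\end{assumption}

The minimax risk is
\[
\mathcal R_N=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\ \E_P\sup_{y\in[0,1]^s}|\hat\theta(y)-\theta(y)| .
\]
The lower bound requires one condition on the family. Let $g_\theta$ be the density of $(\log\{U_i/(1-U_i)\})_{i\le n}$ when $U\sim C_\theta$. A smooth function of $(\theta,z)$ is \emph{tempered} if it and each of its derivatives are bounded by a polynomial in $|z|$, uniformly in $\theta\in\Theta_0$.
\begin{enumerate}
\item[(P$_q$)] The function $\log g_\theta$ is tempered, and there are tempered functions $A_S(\theta,z_S)$ with
\[
\dot g_\theta=\sum_{S\subset[n],\ 2\le|S|\le q}\partial_S(A_S\,g_\theta).
\]
\end{enumerate}
Below, $c$ and $C$ denote positive constants that do not depend on $N$ or $P$. The symbol $O^*$ allows an additional power of $\log N$.

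\begin{lemma}\label{lem:pair}
For the Clayton, Frank and Joe families, $\chi$ can be chosen from a finite list, as a Borel function of $\vartheta$, so that $|b+\wt b|\ge c$ whenever $|\vartheta-\wt\vartheta|\le c$. Moreover, let $a(v)=(a_i(v_i))_{i\le n}$ and $\wt a(v)=(\wt a_i(v_i))_{i\le n}$ be measurable and bounded by $\eta\le c$. For $\theta,\wt\theta\in\Theta_0$ put
\[
H(v)=G_\theta(v+a(v)),\qquad \wt H(v)=G_{\wt\theta}(v+\wt a(v)),\qquad\gamma=|\theta-\vartheta|+|\wt\theta-\wt\vartheta| .
\]
Then
\begin{equation}\label{bias}
\big|\Lambda(H,\wt H)-b(\theta-\vartheta)-\wt b(\wt\theta-\wt\vartheta)\big|
\le C\big(\|a-\wt a\|_\infty+\eta^2\big)^m\eta^{n-m}+C\gamma(\gamma+\eta).
\end{equation}
\end{lemma}

\begin{proof}
\textit{Reduction to a polynomial.} By mollification and dominated convergence we may assume that $a$ and $\wt a$ are smooth. Put $H^a=\sum_{k\in\{0,\dots,2n\}^n}a^k\partial^kG/k!$. Uniformly on $I^n$,
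\[
H=H^a+(\theta-\vartheta)\dot G+O\{\eta^{2n+1}+\gamma(\gamma+\eta)\},
\]
and similarly for $\wt H$. The functional $\Lambda$ is affine in each argument and has bounded kernels. For \eqref{bias} it therefore suffices to bound the polynomial $\Xi(a,\wt a)=\Lambda(H^a,\wt H^{\wt a})$.

\textit{One factor from each margin.} Call a function \emph{$i$-null} if, in the variable $v_i$, it lies in the span of the products of elements of $\mathcal V$ and $\wt{\mathcal V}$. The operator $\mathcal Q$ annihilates such functions. By \eqref{finite}, $(H^a)_S$ lies in $\mathcal V$ in the variable $v_i$ if $a_i=0$. The same is true for arbitrary $a_i$ if $i\in S$. The corresponding statements hold for the second observation. Hence
\begin{equation}\label{zero}
\Xi(a,\wt a)=0\quad\text{if }a_i=\wt a_i=0\text{ for some }i\le n .
\end{equation}

Now fix $i\le m$. The sum in \eqref{Lambda} splits into the terms
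\[
(-1)^{|S|}\big\{H_S\wt H_{T\cup i}-H_{S\cup i}\wt H_T\big\},
\]
where $S$ and $T$ partition $[m]\setminus\{i\}$. Let $H^0$ denote $H^a$ with $a_i$ set to zero. The part of $(H^a)_S$ that is linear in $a_i$ equals
\[
a_i(v_i)\,E_S(\omega\,\partial_S\partial_iH^0)=a_i(v_i)\,H^0_{S\cup i},
\]
because the projection in $v_i$ acts here as the identity, by \eqref{finite}. The same holds for the second observation. The linear parts of the factors projected in $v_i$ contribute only $i$-null terms. So the part of the expression in braces that is linear in $(a_i,\wt a_i)$ equals
\[
(a_i-\wt a_i)(v_i)\,H^0_{S\cup i}\,\wt H^0_{T\cup i}
\]
plus an $i$-null function.

Decompose $\Xi$ into components that are homogeneous in each pair $(a_i,\wt a_i)$. Each component is given by a multilinear form that is bounded in the uniform norm. By \eqref{zero}, every degree is at least one. If $i\le m$ and the degree is one, the component depends on that pair only through $a_i-\wt a_i$. Each $i\le m$ thus contributes a factor $\|a-\wt a\|_\infty+\eta^2$, and the remaining index, if any, contributes $\eta$. This proves \eqref{bias}.

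\textit{The parameter is not annihilated.} When $b$ is computed, a term with $i\in S$ is $i$-null. Only $S=\emptyset$ remains, so
\[
b=\int\chi\,\mathcal Q\big(\omega\dot G\cdot\wt\omega\,\partial_{[m]}\wt G\big).
\]
Likewise only $S=[m]$ contributes to $\wt b$. For odd $n$ this term is $n$-null, and $\wt b=0$. For even $n$ its sign is positive, and $\wt b=b$ when $\wt\vartheta=\vartheta$.

Let $\wt\vartheta=\vartheta$. There is a point $v^*\in\mathbb C^n$ where $D=0$ and all $\partial_iD\ne0$. Indeed, take every $e^{\vartheta v_i^*}$ equal to $1-1/n$ (Clayton), to $1-(1-e^{-\vartheta})^{1-1/n}$ (Frank), or to $1-e^{2\pi\mathrm i/n}$ (Joe). By \eqref{gamma},
\[
\omega\dot G\cdot\omega\,\partial_{[m]}G=P_1D^j\log D+P_2,\qquad j=2J-m .
\]
Here $P_1$ and $P_2$ are entire, and $P_1(v^*)$ is a nonzero multiple of $\prod_{i\le m}\partial_iD(v^*)$. The order of $\mathcal Q$ is $j'=n(J+1)^2>j$. Applying $\mathcal Q$ gives $P_3\log D+P_4D^{j-j'}$, with $P_3,P_4$ entire and
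\[
P_4(v^*)=\pm\, j!\,(j'-j-1)!\,P_1(v^*)\prod_{i=1}^n\{\partial_iD(v^*)\}^{(J+1)^2}\ne0 .
\]
The set $\{D\ne0\}\subset\mathbb C^n$ is connected, and the analytic continuation of this function is unbounded near $v^*$. The function therefore does not vanish identically on $I^n$. Choose $\chi\ge0$ supported where it has a strict constant sign. Then $b+\wt b\ne0$, and the same $\chi$ works for all nearby $(\vartheta,\wt\vartheta)$ by continuity. Compactness of $\Theta_0$ completes the proof.
\end{proof}

\begin{remark}
For odd $n$, summing over all $S\subset[n]$ in \eqref{Lambda}, with $O=\emptyset$, would give $\wt b=-b$ at $\wt\vartheta=\vartheta$. The signal would then cancel. Lemma~\ref{lem:lower} shows that no estimator avoids the resulting loss.
\end{remark}

\begin{lemma}\label{lem:upper}
For the Clayton, Frank and Joe families,
\[
\sup_{P\in\mathcal P}\E_P\|\hat\theta-\theta\|_\infty\le CB_N,\qquad B_N=h^\beta+N^{\kappa-\alpha(n+m\lambda)/s}.
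\]
\end{lemma}

\begin{proof}
\textit{One update.} Suppose that $\|\check\theta-\theta\|_\infty\le CN^{-c}$. A $\delta$-cube supplies a pair with probability of order $(N\delta^s)^2$. The indicators of these events are increasing functions of distinct multinomial counts, so Chernoff bounds apply to their sums \citep{dr}. Put $N_h=h^{-2\beta}\log N\asymp N^2\delta^sh^s$. With probability $1-O(N^{-1})$ the following statements hold.
\begin{enumerate}
\item[(a)] When each $h$-cube is cut into a large fixed number of equal subcubes, every subcube contains of order $N_h$ pairs.
\item[(b)] Every $\Delta$-cube contains enough points of the third subsample. This uses the small constant in $\delta$.
\item[(c)] In every $\Delta$-cube $Q$, the empirical margins are uniformly within $N^{-\kappa/3}$ of $\bar F_k(x)=\mathbb P(X_k\le x\mid Y\in Q)$. This is the Dvoretzky--Kiefer--Wolfowitz inequality.
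\end{enumerate}
Condition on the pilot, the covariates of the first subsample, the whole second subsample, and the cube labels of the third. The variables $W$ are then independent and bounded.

Given also the responses of a pair, $V_1,\dots,V_K$ are independent with mean $\bar V=(\bar F(X),\bar F(\wt X))$. The mean of \eqref{W} is thus the Taylor polynomial of $\varphi$ at $V_0$, evaluated at $\bar V$. By (c) it equals $\varphi(\bar V)+O(N^{-1})$.

Let $x_k(u)=\sup\{x:\bar F_k(x)\le u\}$. Given $Y$, the distribution function of $\bar F(X)$ at $u$ is $C_{\theta(Y)}$ evaluated at the numbers $F_k(x_k(u_k)\mid Y)$. By (R3), these differ from $u_k$ by $O(\Delta^\alpha)$, and from their counterparts at $\wt Y$ by $O(\delta^\alpha)$. Lemma~\ref{lem:pair} therefore applies with $\eta=C\Delta^\alpha$ and $\|a-\wt a\|_\infty\le C\delta^\alpha$. Since $\Delta^2=o(\delta)$, the first term on the right of \eqref{bias} is at most $C\delta^{m\alpha}\Delta^{(n-m)\alpha}\le CB_N$.

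The interpolation inequality for H\"older functions gives
\[
|(\theta-\check\theta)(Y)-(\theta-\check\theta)(\wt Y)|\le C(\delta/h)^{\min(\beta,1)}\big(\|\theta-\check\theta\|_\infty+h^\beta\big).
\]
For a sufficiently small $c>0$ we conclude that
\[
\E\{\check\theta(Y)+W\}=\theta(Y)+O\big(B_N+N^{-c}\|\check\theta-\theta\|_\infty\big).
\]

A polynomial of degree $p$ on an $h$-cube has modulus at least half its maximum throughout one of the subcubes. By (a), the rescaled Gram matrices are therefore uniformly well conditioned. The fit reproduces polynomials of degree $p$ and has weights $O(1/N_h)$. By Hoeffding's inequality, its random error is $O(\{\log N/N_h\}^{1/2})=O(h^\beta)$ on all cubes, with probability $1-O(N^{-1})$. Returning to $\Sigma$ at most doubles the error, up to $1/N$. The updated error is thus at most $C(B_N+N^{-c}\|\check\theta-\theta\|_\infty)$.

\textit{Starting value.} The bivariate margins of the Clayton, Frank and Joe copulas at $(\frac12,\frac12)$ equal
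\[
\tfrac12(2-2^{-\theta})^{-1/\theta},\qquad \theta^{-1}\log\{(1+e^{\theta/2})/2\},\qquad 1-\tfrac12(2-2^{-\theta})^{1/\theta}.
\]
Each has a positive derivative, because $\log(2-2^{-\theta})$ is strictly concave, $\log\{(1+e^{\theta/2})/2\}$ is strictly convex, and both vanish at zero. On cubes of side of order $N^{-1/(2s)}$, compute the empirical copula of $(X_1,X_2)$ at $(\frac12,\frac12)$. By (R2), (R3) and the uniform deviation bound for empirical distribution functions, its error is $O(N^{-1/5}+N^{-\min(\alpha,\beta)/(2s)})$ on all cubes, with probability $1-O(N^{-1})$. Inverting, and returning to $\Sigma$, gives a pilot with error $O(N^{-c})$.

Take $c<e_n-\kappa$, so that this accuracy is preserved by each update. After $\lceil1/c\rceil$ updates the error is $O(B_N)$ with probability $1-O(N^{-1})$. The loss is bounded, so the claim follows.
\end{proof}

We turn to the lower bound. Fix $q\ge2$ with $\alpha<\alpha_q$, and let $m$ and $\lambda>0$ now refer to $q$. Let $M$ be a multiple of $q$, and put
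\[
r(x)=N^{-(1+\lambda x)/s},\qquad x_j=1-j/M\quad(0\le j\le M/q),\qquad r_*=r(1/M).
\]
For a tuple $y_T=(y_i)_{i\in T}$ of points in $\R^s$, define
\[
\rho(y_T)^2=\sum_{i,j\in T}|y_i-y_j|^4\Big/\sum_{i,j\in T}|y_i-y_j|^2,
\]
with $\rho=0$ for a constant tuple. This quantity is comparable to the diameter, and equals it when the tuple takes two values. Let $k$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$. Then $k_T^x=k(\rho(y_T)/r(x))$ is a fixed smooth, compactly supported function of the differences $(y_i-y_{\min T})/r(x)$.

Call a set \emph{crowded} if it contains two distinct points within distance $Cr(1)$, or three distinct points with $|y-y'|\le Cr(x_j)$ and $|y-y''|\le Cr(1-x_j)$ for some $1\le j\le M/q$. Here $C$ is large and depends only on $q$.

\begin{lemma}\label{lem:kernel}
For $2\le|S|\le q$ and large $N$, there is a function $R_S(y_S)$ with the following properties.
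\begin{enumerate}
\item[(i)] If the entries of $y_S$ lie in a set that is not crowded, then $R_S(y_S)=\one\{y_S\text{ is constant}\}$.
\item[(ii)] $R_S$ is a fixed linear combination of terms $k_S^x$ and $k_S^xk_T^{x'}$, with $T\subset S$ and $x'\ge x\ge1/M$. In a given term, let $x(i)$ be the largest superscript of a factor whose subscript contains $i$. Then $\sum_{i\in S}x(i)\le m+1/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|S|\le m$, take $R_S=k_S^1$. Otherwise $|S|=q$ is odd, and we take
\[
R_S=k_S^{1-1/q}+\sum_{j=1}^{M/q}Z_j,\qquad
Z_j=\frac12\,k_S^{1-x_j}\sum_{\emptyset\ne T\subsetneq S}(-1)^{|T|}\big(k_T^{x_{j-1}}-k_T^{x_j}\big).
\]
Note that $x_j\ge2/3$. For the first term the sum in (ii) is $q-1=m$. For the other terms it is at most
\[
(q-1)x_{j-1}+1-x_j=(q-2)x_{j-1}+1+1/M\le m+1/M .
\]

For (i) it suffices to show that $Z_j=k_S^{x_{j-1}}-k_S^{x_j}$, since the sum then telescopes to $R_S=k_S^1$. If $y_S$ is constant, both sides vanish. If $y_S$ takes at least three values, a nonzero value of either side would produce a crowded triple.

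Suppose that $y_S$ takes two values, at distance $d$. Only sets $T$ that meet both blocks contribute. The sum of $(-1)^{|T|}$ over all such sets is $1$, and omitting $T=S$ leaves $1-(-1)^q=2$. Hence
\[
Z_j=k_S^{1-x_j}\,\{k(d/r(x_{j-1}))-k(d/r(x_j))\}.
\]
If the expression in braces is nonzero, then $d\le2r(x_j)\le r(1-x_j)$ and the first factor equals one.
\end{proof}

\begin{lemma}\label{lem:lower}
If \textnormal{(P$_q$)} holds and $\alpha<\alpha_q$, then $\mathcal R_N\ge N^{-e_q-o(1)}$. The bound holds under the uniform design and for the loss at a single point.
\end{lemma}

\begin{proof}
Fix $\kappa>0$ and $M\ge1/\kappa$, and put $\varepsilon=N^{-e_q-3\kappa}$ and $h_0=N^{-e_q/\beta}$. Let $w$ be a fixed smooth bump rescaled to height $\varepsilon$ and width $h_0$, placed at the center $y_0$ of the cube. For an interior point $\theta_0$ of $\Theta_0$, the functions $\theta_\tau=\theta_0+\tau w$, $0\le\tau\le1$, belong to $\Sigma$ for large $N$. We start from standard logistic margins, so that the conditional density is $g_{\theta_\tau(y)}$.

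\medskip\noindent\textit{Step 1: local transformations.}
Take a smooth translation-periodic partition of unity $\{\zeta_o\}$ at scale $r_*$, indexed by sites $o\in r_*\mathbb Z^s$. Keep only the sites with $\zeta_ow\not\equiv0$. A \emph{mark} at $o$ is a vector $d=(d_i(z_i,y))_{i\le n}$ of smooth functions such that
\begin{itemize}
\item $d_i$ vanishes unless $|y-o|\le C_0r_*$ and $|z_i|\le3\log^2N$;
\item $|d_i|$ and $|\partial_{z_i}d_i|$ are at most $r_*^\alpha$;
\item $d_i$ is $\alpha$-H\"older in $y$ with constant at most $1/\log N$.
\end{itemize}
A mark acts on a conditional density by $(d\cdot p)(z)=p(z+d(z,y))\prod_i(1+\partial_{z_i}d_i)$. This changes the margins and preserves the copula. On the joint density of several observations, it acts on each observation at its own covariate value.

Let $\psi$ be a smooth cutoff, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $S$ as in (P$_q$) and $i_0=\min S$, consider
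\begin{equation}\label{tensor}
\zeta_o(y_{i_0})\,w(y_{i_0})\,A_S(\theta_\tau(y_{i_0}),z_S)\prod_{i\in S}\psi(z_i/\log^2N)\ \times\ R_S(y_S).
\end{equation}
In the variables $(y_{i_0}/r_*,z_S)$, the factor before $R_S$ has Fourier transform $O^*(\varepsilon)(1+|\xi|)^{-l}$ for every $l$, uniformly in $\tau$. Each $k_T^x$ has a fixed rapidly decreasing Fourier transform in its own rescaled variables. Apply Fourier inversion to each term of $R_S$, and expand into sines and cosines. This writes \eqref{tensor} as an integral of products over $i\in S$ of plane waves in $(z_i,y_i)$. If $\xi$ collects all frequencies, the $i$th wave has frequency $O(|\xi|)$ in $z_i$ and $O(|\xi|/r(x(i)))$ in $y_i$.

Multiply each wave by cutoffs in $z_i$ and $y_i$ that equal one on the support of \eqref{tensor}, and by the constant $c\,r(x(i))^\alpha/\{(1+|\xi|)\log N\}$. The resulting functions $f_{i,\xi}$ satisfy the three conditions above and do not depend on $\tau$. After absorbing the discrete indices into $\xi$, expression \eqref{tensor} equals
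\[
\int\prod_{i\in S}f_{i,\xi}(z_i,y_i)\,\sigma_\tau(d\xi).
\]
The signed measures $\sigma_\tau$ satisfy $|\sigma_\tau|\le\bar\sigma$ for a single measure $\bar\sigma$. By Lemma~\ref{lem:kernel}(ii) and \eqref{balance}, its mass is
\[
O^*\big(\varepsilon N^{\alpha\{q+\lambda(m+1/M)\}/s}\big)=O^*(N^{-2\kappa}).
\]

Choose a fixed $\ell\ge q$ with $r_*^{\alpha\ell}\le N^{-4}$. Let $\varpi$ be the signed measure on $\{0,1/\ell,\dots,1\}$ with $\int t^j\,d\varpi=\one\{j=1\}$ for $0\le j\le\ell$. Map $\sigma_\tau\otimes\varpi^{\otimes S}$ to marks by $d_i=t_if_{i,\xi}$ for $i\in S$ and $d_i=0$ otherwise. Summing over $S$ and $o$ gives signed measures $\nu_\tau$ on marks, with total mass zero at each site. We can write
\begin{equation}\label{dom}
\nu_\tau=\varrho_\tau\bar\nu,\qquad|\varrho_\tau|\le N^{-\kappa},\qquad\bar\nu\ge0,\qquad \bar\nu\{\text{marks at }o\}\le N^{-\kappa/2}.
\end{equation}

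\medskip\noindent\textit{Step 2: a signed flow that imitates the change of parameter.}
Condition on the design. Join two covariate values if their distance is at most $2C_0r_*$, and call the connected components \emph{clusters}. A mark affects at most one cluster. The expected number of connected sets of $j$ design points is $O(N\cdot N^{-(j-1)\lambda/M})$. The expected number of crowded pairs and triples within $O(h_0)$ of $y_0$ is $O(Nh_0^sN^{-\lambda})=O(N^{2e_q})$. With probability tending to one, therefore, all clusters have bounded size, and at most $N^{2e_q+\kappa}$ crowded clusters are affected by $w$ or by a mark. Fix such a design.

Let $p_\tau$ be the product of the densities $g_{\theta_\tau(Y_l)}$, and put
\[
\mathcal L_\tau p=\int(d\cdot p)\,\nu_\tau(\mathrm dd)=\int(d\cdot p-p)\,\nu_\tau(\mathrm dd).
\]
Let $\mathcal K_{\tau}$ be the solution operator of $\partial_tp=\mathcal L_tp$ from time $\tau$ to time $1$. In particular,
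\begin{equation}\label{dyson}
\mathcal K_0p=\sum_{j\ge0}\int_{0<\tau_1<\dots<\tau_j<1}\int(d_j\cdots d_1\cdot p)\prod_{i\le j}\nu_{\tau_i}(\mathrm dd_i)\,d\tau_i .
\end{equation}
The generator is a sum of operators that act on separate clusters, so $\mathcal K_0p_0$ factorizes over clusters. We claim that
\begin{equation}\label{close}
\|\mathcal K_0p_0-p_1\|_1\to0 .
\end{equation}

Consider one cluster, and let $\mathcal B$ be the box on which all its response coordinates are at most $\log^2N$ in modulus. On $\mathcal B$, expand $d\cdot p_\tau$ to order $\ell$ in $(t_i)_{i\in S}$. By temperedness, the remainder is $O^*(N^{-4})p_\tau$. Integration against $\varpi^{\otimes S}$ retains only the coefficient of $\prod_{i\in S}t_i$. Up to this remainder, $\mathcal L_\tau p_\tau$ equals
\[
\sum_S\ \sum_{(l_i)_{i\in S}}w(Y_{l_{i_0}})\,R_S\big((Y_{l_i})_{i\in S}\big)\Big(\prod_{i\in S}\frac{\partial}{\partial z_{l_i,i}}\Big)\Big\{A_S\big(\theta_\tau(Y_{l_{i_0}}),(z_{l_i,i})_{i\in S}\big)\,p_\tau\Big\},
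\]
where each $l_i$ runs over the observations of the cluster. If the cluster is not crowded, Lemma~\ref{lem:kernel}(i) leaves only constant tuples $(l_i)$. By (P$_q$) the sum is then exactly $\partial_\tau p_\tau$. If the cluster is crowded, both the sum and $\partial_\tau p_\tau$ are $O^*(\varepsilon)p_\tau$. Outside $\mathcal B$, both $\mathcal L_\tau p_\tau$ and $\partial_\tau p_\tau$ have $L^1$ norm $O(N^{-4})$, because the margins have exponential tails.

Marks preserve the box $3\mathcal B$, on which $d\cdot p_1\le2p_1$ and $p_\tau\le2p_1$. By \eqref{dom}, the cluster operators $\mathcal K_\tau$ are therefore uniformly bounded in $L^1$, and in the norm $\sup|f|/p_1$ for functions $f$ supported in $3\mathcal B$. Duhamel's formula
\[
\mathcal K_0p_0-p_1=\int_0^1\mathcal K_\tau(\mathcal L_\tau p_\tau-\partial_\tau p_\tau)\,d\tau
\]
gives $\mathcal K_0p_0=p_1(1+\epsilon)+\epsilon'$ on each cluster. Here $\|\epsilon'\|_1\le N^{-3}$. Also $\sup|\epsilon|=O^*(\varepsilon)$ on the affected crowded clusters, and $\sup|\epsilon|\le N^{-3}$ on all others. The flow preserves mass, so $|\int p_1\epsilon|\le N^{-3}$.

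There are at most $N$ clusters, so discarding all the terms $\epsilon'$ changes the product by $o(1)$ in $L^1$. By independence of the clusters under $p_1$,
\[
\int p_1\Big\{\prod(1+\epsilon)-1\Big\}^2\le\exp\{O^*(\varepsilon^2N^{2e_q+\kappa})\}-1+o(1)\to0 .
\]
This proves \eqref{close}.

\medskip\noindent\textit{Step 3: from the signed flow to priors.}
Let $\Pi_1$ be the following prior on margins. Draw a Poisson collection of marks with intensity $\bar\nu$, give them independent uniform times in $[1,2]$, and apply them in order of time. Let $\mathcal M$ be the resulting Markov operator on densities. Let $\Pi_0$ be the signed measure, of mass one, obtained by applying \eqref{dyson} first and these Poisson marks afterwards. The data densities under $(\theta_0,\Pi_0)$ and $(\theta_1,\Pi_1)$ are $\mathcal M\mathcal K_0p_0$ and $\mathcal Mp_1$. Their $L^1$ distance tends to zero by \eqref{close}. It remains to replace $\Pi_0$ and $\Pi_1$ by probability measures on margins that satisfy (R3).

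An equivalent description of $\Pi_0$ uses the same Poisson collection, but weights the time of each mark $d$ by the signed density $\varrho_\tau(d)\one_{[0,1]}(\tau)+\one_{[1,2]}(\tau)$. Join marks whose sites are within $2C_0r_*$. Marks in different components commute. We may therefore regard both $\Pi_0$ and $\Pi_1$ as measures on collections of marks with an ordering of each component. By \eqref{dom}, an ordering of a component with $j$ marks has weight at least
\[
\frac1{j!}-\sum_{i=1}^j\frac{N^{-\kappa i}}{i!\,(j-i)!}=\frac{2-(1+N^{-\kappa})^j}{j!}.
\]
Put $j_0=\lceil6/\kappa\rceil$, and let $\mathcal G$ be the event that no component has more than $j_0$ marks. For large $N$, the restriction of $\Pi_0$ to $\mathcal G$ is nonnegative.

Let $\bar\varrho=\int_0^1\varrho_\tau\,d\tau$. For a component with $j\le j_0$ marks, the absolute weights of its orderings sum to $\prod_d(1+\bar\varrho(d))$. For a larger component they sum to at most $2^j\prod_d(1+\bar\varrho(d))$. Since $\int\bar\varrho\,d\bar\nu=0$, the product of $1+\bar\varrho(d)$ over all marks is the likelihood ratio of the Poisson law with intensity $(1+\bar\varrho)\bar\nu$. Under that law, counting spanning trees bounds the expected number of connected sets of $j$ marks by $N^2(CN^{-\kappa/2})^j$. Sum over nonempty families of disjoint large connected sets, using the factorial moment formula for Poisson processes. This gives
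\[
|\Pi_0|(\mathcal G^c)\le\exp\Big\{\sum_{j>j_0}N^2(2CN^{-\kappa/2})^j\Big\}-1\to0 .
\]
The same bound holds for $\Pi_1$. The normalized restrictions to $\mathcal G$ are thus probability measures within $o(1)$ of $\Pi_0$ and $\Pi_1$ in total variation.

On $\mathcal G$, at most $2j_0$ marks act at $y$ or $y'$, for any two points $y,y'$. Each map $z\mapsto z+d(z,y)$ is $2$-Lipschitz in $z$, and $\alpha$-H\"older in $y$ with constant $O(1/\log N)$. The resulting margins therefore satisfy (R3) for large $N$.

We have two priors on $\mathcal P$ whose data laws are at total variation distance $o(1)$, while $\theta(y_0)$ differs by $\varepsilon$. Le Cam's inequality gives $\mathcal R_N\ge\varepsilon/4$ for large $N$. As $\kappa>0$ was arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$, $s\ge1$, $\beta>0$ and $0<\alpha\le1$, and consider the model \textnormal{(R1)--(R3)}.
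\begin{enumerate}
\item[(i)] For the Clayton, Frank and Joe families, with $\Theta_0$ as in Section~\ref{sec:setup},
\[
\mathcal R_N=N^{-e_n+o(1)},\qquad e_n=\min\Big\{\frac{\beta}{2\beta+s},\ \frac{(n+m)\alpha\beta}{s\beta+m\alpha(2\beta+s)}\Big\},\qquad m=2\lfloor n/2\rfloor .
\]
If $\alpha>\alpha_n$, then $\mathcal R_N\asymp(\log N/N)^{\beta/(2\beta+s)}$.
\item[(ii)] Every family that satisfies \textnormal{(P$_q$)} has $\mathcal R_N\ge N^{-e_q-o(1)}$. In particular, a Gaussian family with a smooth positive definite correlation matrix $R(\theta)$ has $\mathcal R_N\ge N^{-e_2-o(1)}$ in every dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (P$_q$), the Kullback--Leibler divergence between $g_\theta$ and $g_{\theta'}$ is at most $C(\theta-\theta')^2$. Fix the margins and put $h_1=(\log N/N)^{1/(2\beta+s)}$. Add to $\theta_0$ one of about $h_1^{-s}$ disjoint bumps of width $h_1$ and height $ch_1^\beta$. The divergence of each sample law from the law at $\theta_0$ is at most $Cc^2\log N$. For small $c$, Fano's inequality shows that $\mathcal R_N$ is at least of order $h_1^\beta$. Together with Lemma~\ref{lem:lower}, this proves the first claim of (ii).

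Lemma~\ref{lem:families} gives (P$_2$) for Gaussian families and (P$_n$) for the other three, which yields the remaining lower bounds. By Lemma~\ref{lem:upper} and \eqref{balance}, $\mathcal R_N=O(N^{-e_n+\kappa})$ for every $\kappa>0$ in case (i). If $\alpha>\alpha_n$, then $\lambda=0$ and $n\alpha/s>\beta/(2\beta+s)$. For small $\kappa$ we then have $B_N\asymp h_1^\beta$.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:main}(i) also holds for estimating the conditional Kendall's tau of any two responses.
\end{corollary}

\begin{proof}
In the three families, Kendall's tau is a smooth and strictly increasing function of $\theta$. The upper bounds transfer by Lipschitz continuity. For the lower bounds, choose $\theta_0$ where its derivative is nonzero.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

Take $s=4$ covariates, $\beta=2$ and $\alpha=1/8$. The oracle exponent is $1/4$, and Theorem~\ref{thm:main} gives the following values. They are computed from the formula, not by simulation.
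\begin{center}
\begin{tabular}{lccccccc}
\toprule
$n$ & 2 & 3 & 4 & 5 & 6 & 7 & $\ge8$\\
\midrule
$e_n$ & $1/10$ & $1/8$ & $1/6$ & $3/16$ & $3/14$ & $13/56$ & $1/4$\\
\bottomrule
\end{tabular}
\end{center}
With eight responses, uniform accuracy $\varepsilon$ requires $\varepsilon^{-4+o(1)}$ observations in a Frank model. A Gaussian model requires at least $\varepsilon^{-10+o(1)}$.

\section{Discussion}\label{sec:disc}

With known margins, the family and the number of responses affect only the constant in the risk. With unknown rough margins, they determine its exponent. Averaging estimators based on bivariate margins cannot be expected to reveal this, because the cancellation in Lemma~\ref{lem:pair} uses all $n$ responses jointly.

Several questions remain open. For $\alpha\le\alpha_n$ we determine the exponent but not the subpolynomial factor. The upper bound relies on \eqref{gamma}, which excludes the Gumbel and Student families. The estimator uses $\alpha$ and $\beta$ and is designed to establish rates, so its constants may be very large.

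The restriction $\alpha\le1$ loses nothing when $\beta\le n$ or $s\le2n$, since Lipschitz margins then already give the oracle rate. This covers the local linear case $\beta=2$ for all $n$ and $s$. When $\alpha_n>1$, the results of \citet{al} on variance estimation suggest that the smoothness of the design density will also matter.

\appendix
\section{Appendix}
\subsection{Verification of the higher-order Plackett identity}

\begin{lemma}\label{lem:families}
The Clayton, Frank and Joe families satisfy \textnormal{(P$_n$)}. Gaussian families with smooth positive definite $R(\theta)$ satisfy \textnormal{(P$_2$)}.
\end{lemma}

\begin{proof}
Write $u_i=1/(1+e^{-z_i})$, so that $g_\theta=c_\theta(u)\prod_iu_i(1-u_i)$, where $c_\theta$ is the copula density.

\textit{Gaussian families.} Let $x_i=\Phi^{-1}(u_i)$. The derivative $dx/dz=\Phi(x)\Phi(-x)/\Phi'(x)$ is bounded, has bounded derivatives of all orders in $x$, and is at least $c/(1+|x|)$. Hence $x$, $dz/dx$ and $\log g_\theta$ are tempered. The identity of \citet{plackett} states that the normal density satisfies $\partial\phi_R/\partial R_{ij}=\partial_i\partial_j\phi_R$ for $i<j$. It gives (P$_2$) with $A_{\{i,j\}}=\dot R_{ij}\,(dz_i/dx_i)(dz_j/dx_j)$.

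\textit{Temperedness for the other families.} The positive functions with tempered logarithm are closed under sums, products, powers with exponent smooth in $\theta$, and the map $f\mapsto(1+f)^\theta-1$. They include $e^{\pm z_i}$, $u_i$ and $1-u_i$. They therefore include $u_i^{-\theta}-1$ and $w_i=1-(1-u_i)^\theta$.

The Clayton density is a positive multiple of $\prod_iu_i^{-\theta-1}\{1+\sum_i(u_i^{-\theta}-1)\}^{-n-1/\theta}$. With $\bar w=\prod_iw_i$, the Joe density is a combination with positive coefficients of
\[
\bar w^{\,l-1}(1-\bar w)^{1/\theta-l}\prod_i(1-u_i)^{\theta-1},\qquad1\le l\le n,
\]
and $1-\bar w=\sum_i(1-w_i)\prod_{j<i}w_j$. The Frank density is smooth and positive on the closed cube. So $\log g_\theta$ is tempered in all three cases. The same holds for each marginal density $g_S$, which belongs to the same family in a lower dimension.

We drop the subscript $\theta$. The Sobolev inequality on unit cubes and the logistic tails give $g(z)\le Ce^{-c|z|}$. Call a smooth function $f(\theta,z)$ \emph{$g$-dominated} if it and each of its derivatives are bounded by $g$ times a polynomial. Equivalently, $f/g$ is tempered.

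If $f$ is $g$-dominated, its marginal $f_S=\int f\,dz_{S^c}$ is $g_S$-dominated. To see this, split the integral at $|z_{S^c}|=B$. The inner part is at most $g_S$ times a polynomial in $B+|z_S|$, and the outer part is $O(e^{-cB/2})$. Since $\log g_S$ is tempered, we can take $B$ polynomial in $|z_S|$ with $e^{-cB/2}\le g_S$.

\textit{A division property.} Let $f$ be $g$-dominated with zero integral in each single variable. We claim that $F(z)=\int_{z'\le z}f(z')\,dz'$ is $g$-dominated.

Write $C_\theta(u)=\Psi(t)$, with $t=\sum_ix_i$ and $x_i=\Psi^{-1}(u_i)$. Thus $x_i$ equals $u_i^{-\theta}-1$ (Clayton), $-\log\{(1-e^{-\theta u_i})/(1-e^{-\theta})\}$ (Frank), or $-\log w_i$ (Joe). Put $\xi_i=\log x_i$, a monotone function of $z_i$. Both $|d\xi_i/dz_i|$ and its reciprocal are polynomially bounded. Up to polynomial factors, $g$ is therefore comparable to $\prod_ix_i$ times
\[
(1+t)^{-n-1/\theta},\qquad e^{-t},\qquad e^{-t}\,t^{1/\theta-n},
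\]
respectively. Each of these three products is log-concave in $\xi$.

Fix $z$ and $T\subset[n]$. In each coordinate outside $T$, choose a direction in which the log-concave function has nonpositive derivative at $z$. By concavity, this function does not exceed its value at $z$ on the resulting orthant $\mathcal O\subset\{z':z'_T=z_T\}$ with vertex $z$. Hence $g(z')\le C(1+|z|+|z'|)^Cg(z)$ on $\mathcal O$.

Consider a derivative of $F$ that involves exactly the variables $z_i$, $i\in T$, and possibly $\theta$. Because the single-variable integrals of $f$ vanish, it equals, up to sign, the integral of a derivative of $f$ over $\mathcal O$. Splitting this integral at a polynomial radius, as above, proves the claim. The same argument applies to each $g_S$.

\textit{Construction of the $A_S$.} Start with $f=\dot g$, whose univariate marginals vanish. Treat the sets $S$ with $|S|\ge2$ in order of increasing size. When $S$ is reached, all proper marginals of $f_S$ vanish. The division property then gives $f_S=\partial_S(A_Sg_S)$ with $A_S$ tempered. Replace $f$ by $f-\partial_S(A_Sg)$, which is again $g$-dominated. This removes the marginal on $S$, and does not change the marginal on any set that does not contain $S$. After the step $S=[n]$ the remainder is zero, which is (P$_n$).
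\end{proof}

\end{document}
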